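# Hierarchical Approximate POD with Mixed Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical approximate proper orthogonal decomposition (HAPOD) compresses a snapshot matrix by merging truncated SVDs of groups of columns along a tree. We determine what it costs to merge along both rows and columns. For prescribed tolerances we give optimal error and mode bounds. The factor $\sqrt L$ lost by the HAPOD on a tree of depth $L$ becomes exactly $2^L-1$, and exactly $\prod_s(1+\sqrt{L_s})-1$ if the merges are grouped into one-directional stages of lengths $L_s$. For a prescribed rank $r$, the worst-case error relative to the best rank-$N$ approximation is $\exp(\Theta(L\sqrt{N/r}))$, up to constant factors. Thus exponential growth, which Hackbusch's estimate for recursive truncation allows, does occur, and $r$ of order $NL^2$ is necessary and sufficient to prevent it. Soft thresholding lowers the requirement to order $NL$, and no reweighting of the leading singular triplets does better.

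## 1 Introduction

The HAPOD of Himpe, Leibner and Rave [7] distributes a large POD over a tree of workers. Its error bound adds the local tolerances in squares, and its mode bound says that no worker returns more modes than a direct POD with the same tolerance. Both bounds rest on *vertical slicing*: every worker holds complete snapshots. The authors contrast this with *horizontal slicing*, which corresponds to a decomposition of the spatial domain.

A parallel simulation over many parameters produces data that is cut both ways. Truncated SVDs can be merged in either direction, so it is natural to ask what remains of the two bounds when both directions occur in one tree.

Such merges are in use. They are known as agglomeration in hierarchical matrix arithmetic [5]. The parallel compression scheme of [10] alternates the direction at every step. The method of [13] merges first in one direction and then in the other, and leaves error bounds for future work.

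The closest analysis is that of Hackbusch [6], who truncates to a fixed rank on a general block tree. He bounds the loss against the best approximation of that rank by a factor growing like $((1+\sqrt5)/2)^L$. We are not aware of an exponential lower bound for this algorithm, or of a mode bound for its tolerance-driven version. Exponential instability has been shown for a different hierarchical algorithm, the peeling method [1].

For vertical slicing, fixed-rank trees are analyzed in [8]. Retained but irrelevant modes can block a dominant direction in an incremental SVD [4]. Frequent Directions [3] removes this defect by shrinking the singular values, with an error bound independent of the tree. Sharp estimates for a single thresholding step are found in [6, 9, 11].

The main contribution of this work is a set of matching upper and lower bounds for mixed slicing. The upper bounds follow from [7] and from one-step estimates of a known type. The new part is the lower bounds. They identify all level-wise tolerances for which a mode bound exists, determine the oversampling needed by plain truncation, and show that no form of shrinkage is independent of the depth.

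Section 2 fixes notation, Section 3 contains the algorithm and its analysis, and Section 4 gives explicit examples.

## 2 Proper Orthogonal Decomposition

All matrices are real. We write $\|A\|$ for the Frobenius norm, $\|A\|_{\rm op}$ for the spectral norm, $|A|$ for the number of entries, and $\sigma_1(A)\ge\sigma_2(A)\ge\dots$ for the singular values, padded with zeros. The all-ones matrix and vector are $J$ and $\mathbf 1$.

**Definition 2.1 (POD).** Let $T_kA$ denote an SVD of $A$ truncated after $k$ terms. Its left singular vectors are the first $k$ POD modes. We set
$$
\operatorname{tail}_k(A):=\|A-T_kA\|=\min_{\operatorname{rank}Z\le k}\|A-Z\|,
$$
$$
\operatorname{modes}(A,\varepsilon):=\min\{k\ge0\mid \operatorname{tail}_k(A)\le\varepsilon\},\qquad
\overline{\operatorname{modes}}(A,\kappa):=\operatorname{modes}\bigl(A,\kappa\sqrt{|A|}\bigr).
$$

We write $A\perp\!\!\!\perp B$ if $A^TB=0$ and $AB^T=0$. In this case SVDs of $A$ and $B$ combine to an SVD of $A+B$. The relation persists if $A$ and $B$ are replaced by $F\otimes A$ and $F'\otimes B$, with $F,F'$ of equal size. We use the standard perturbation theorems of Weyl, Mirsky and Wedin [12].

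## 3 HAPOD with Mixed Slicing

### 3.1 Definition of the Block HAPOD

**Definition 3.1 (Block tree).** A block tree for a matrix $M$ is a rooted tree whose nodes $\alpha$ carry blocks, that is, products of a row set and a column set. The root carries the whole matrix, and the blocks of the children of $\alpha$ partition the block of $\alpha$. We write $M_\alpha$ for the submatrix and $|\alpha|:=|M_\alpha|$.

A node is *vertically sliced* if all its children have its row set, and *horizontally sliced* if all have its column set. Leaves have level 1, and any other node lies one level above its highest child. The depth is the level of the root.

**Definition 3.2 (Block HAPOD).** The input $Y_\alpha$ of a leaf is $M_\alpha$. The input of any other node is the matrix assembled from the outputs of its children. Given tolerances $\varepsilon(\alpha)$, the output is
$$
X_\alpha:=T_kY_\alpha,\qquad k=\operatorname{modes}(Y_\alpha,\varepsilon(\alpha)).
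$$
We denote the output of the root by $X$, and the orthogonal projection onto its column space by $P$.

In an implementation the outputs are kept in factored form. Note that $\|M-PM\|\le\|M-X\|$. We prove upper bounds for the larger of these errors and lower bounds for the smaller.

### 3.2 Special Cases: One-Directional and Staged Trees

If all inner nodes are vertically sliced, this is the HAPOD with its right singular vectors retained. By [7, Theorems 3.3, 3.4 and Remark 3.8],
$$
\|M_\alpha-X_\alpha\|^2\le\sum_{\gamma}\varepsilon(\gamma)^2,
\qquad
\operatorname{rank}X_\alpha\le\operatorname{modes}(M_\alpha,\varepsilon(\alpha)),
\tag{1}
$$
where $\gamma$ runs through the subtree rooted at $\alpha$. By transposition, (1) also holds if all inner nodes are horizontally sliced. The following notion interpolates between these trees and arbitrary ones.

**Definition 3.3 (Stages).** Divide the levels $1,\dots,L$ into consecutive *stages* of lengths $L_1,\dots,L_K$, and call each stage vertical or horizontal. A block tree of depth at most $L$ *conforms* if every node that is not on the first level of its stage is sliced in the direction of that stage.

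For $K=1$ we recover the HAPOD. For $K=L$ every block tree of depth at most $L$ conforms.

As in [7, Theorem 3.5], we prescribe a mean error on each level. Given $\delta_1,\dots,\delta_L>0$, a node on level $\ell$ receives the tolerance $\varepsilon(\alpha)=\delta_\ell\sqrt{|\alpha|}$. We put
$$
\Delta_0:=0,\qquad \Delta_s:=\Delta_{s-1}+\Bigl(\sum_{\ell\text{ in stage }s}\delta_\ell^2\Bigr)^{1/2}.
$$

### 3.3 Main Theorems

The first two theorems replace the two bounds in (1). All proofs are given in Section 3.5.

**Theorem 3.4 (Error bound).** On every conforming tree, $\|M-X\|\le\Delta_K\sqrt{|M|}$. For every $\Delta<\Delta_K$ there are a matrix and a conforming tree with $\|M-PM\|>\Delta\sqrt{|M|}$.

**Theorem 3.5 (Mode bound).** Let $\kappa\ge0$, and let the level $\ell$ belong to stage $s$.

(a) If $\delta_\ell\ge\kappa+\Delta_{s-1}$, every node on level $\ell$ of a conforming tree satisfies
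$$
\operatorname{rank}X_\alpha\le\overline{\operatorname{modes}}(M_\alpha,\kappa).
$$

(b) If $\delta_\ell<\kappa+\Delta_{s-1}$, then for every $n$ there are a matrix and a conforming tree of depth $\ell$ with $\overline{\operatorname{modes}}(M,\kappa)\le3L$ and $\operatorname{rank}X>n$.

The case $\kappa=0$ is worth noting. If one tolerance is smaller than the error bound inherited from earlier stages, a matrix of rank at most $3L$ can produce arbitrarily many modes.

**Theorem 3.6 (Choice of tolerances).** Let $\varepsilon^*,\kappa>0$. The following statements are equivalent.

(i) There are $\delta_1,\dots,\delta_L$ such that, for all matrices and conforming trees, $\|M-PM\|\le\varepsilon^*\sqrt{|M|}$ and every $\operatorname{rank}X_\alpha$ is bounded by some function of $L$ and $\overline{\operatorname{modes}}(M_\alpha,\kappa)$.

(ii) $\displaystyle \varepsilon^*\ge\Bigl(\prod_{s=1}^K\bigl(1+\sqrt{L_s}\bigr)-1\Bigr)\kappa$.

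If (ii) holds, one may take $\delta_\ell=\kappa\prod_{u<s}(1+\sqrt{L_u})$ in stage $s$. This gives $\operatorname{rank}X_\alpha\le\overline{\operatorname{modes}}(M_\alpha,\kappa)$ at every node.

For $K=1$ the factor in (ii) is $\sqrt L$, attained by [7, Theorem 3.5] with $\omega=L^{-1/2}$. For arbitrary block trees it is $2^L-1$.

We now prescribe ranks instead of tolerances. Fix a target rank $N\ge1$ and a working rank $r\ge N$.

**Definition 3.7 (Spectral rules).** Let $Y_\alpha=\sum_i\sigma_i\varphi_i\psi_i^T$ be an SVD. A *spectral rule* returns
$$
X_\alpha=\sum_{i\le r,\ \sigma_i>0}s_i\varphi_i\psi_i^T,
$$
where the $s_i$ are arbitrary reals, except that $X_\alpha=Y_\alpha$ if $\operatorname{rank}Y_\alpha\le N$. *Hard truncation* is $s_i=\sigma_i$, and *soft thresholding* is $s_i=\sigma_i-\sigma_{r+1}$.

Let $\mathcal Q$ be the smallest constant with $\|M-X\|\le\mathcal Q\operatorname{tail}_N(M)$ for all matrices and all block trees of depth at most $L$.

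The weights $s_i$ may be random, and may even depend on all of $M$.

**Theorem 3.8 (Best spectral rule).** Every spectral rule satisfies the first of the following bounds, and soft thresholding satisfies the second:
$$
\mathcal Q\ge\Bigl(1+\frac1{\lceil r/N\rceil}\Bigr)^{L/2}-1,
\qquad
\mathcal Q\le\Bigl(1+\frac N{r+1-N}\Bigr)^{L/2}+1 .
$$

For $N=1$ the two bounds differ only by the additive constant 2.

**Theorem 3.9 (Hard truncation).** There is an absolute constant $c>0$ such that hard truncation satisfies
$$
\tfrac12\exp\bigl(cL\sqrt{N/r}\bigr)-1\le\mathcal Q\le\bigl(1+\sqrt{N/r}\bigr)^L+1 .
$$

The lower bounds in both theorems also hold for $\|M-PM\|$. They do not depend on how ties between singular values are resolved.

### 3.4 Algorithmic Consequences

The table compares the two settings. Its last two rows give the working rank needed for a projection error of at most $4\operatorname{tail}_N(M)$.

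| | One direction | Mixed slicing |
|---|---|---|
| Smallest ratio $\varepsilon^*/\kappa$ | $\sqrt L$ | $2^L-1$ |
| Hard truncation | $O(NL)$, Remark 3.13 | $\Theta(NL^2)$ |
| Best spectral rule | $O(N)$, by [3] | $\Theta(NL)$ |

**Grouping the merges.** If all merges in one direction precede those in the other, the factor in Theorem 3.6 is $(1+\sqrt{L_1})(1+\sqrt{L_2})-1=O(L)$. The exponential loss comes from changes of direction.

**Shrinking the singular values.** If the directions must be mixed, the choice $r=NL^2$ gives $\mathcal Q<4$ for hard truncation. Soft thresholding achieves the same with $r=N+\lceil NL/2\rceil$, using the same local SVDs.

### 3.5 Proofs of Main Theorems

#### Prescribed tolerances

*Proof of the upper bound in Theorem 3.4 and of Theorem 3.5(a).* We show by induction on $s$ that $\|M_\alpha-X_\alpha\|\le\Delta_s\sqrt{|\alpha|}$ for all nodes in stage $s$.

For $s=1$ put $W:=M_\alpha$. For $s>1$, assemble $W$ from the outputs of the maximal descendants of $\alpha$ that lie in earlier stages. Their blocks partition that of $\alpha$, so $\|M_\alpha-W\|\le\Delta_{s-1}\sqrt{|\alpha|}$.

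The stage-$s$ nodes in the subtree of $\alpha$ perform a one-directional HAPOD of $W$. Its leaves are the nodes on the first level of the stage, together with the earlier-stage children of higher nodes, which are passed on without error. Nodes on a common level have disjoint blocks. Hence (1) gives
$$
\|W-X_\alpha\|\le(\Delta_s-\Delta_{s-1})\sqrt{|\alpha|},\qquad
\operatorname{rank}X_\alpha\le\overline{\operatorname{modes}}(W,\delta_\ell),
$$
where $\ell$ is the level of $\alpha$. The error bound follows from the triangle inequality. The mode bound follows from $\operatorname{tail}_k(W)\le\operatorname{tail}_k(M_\alpha)+\Delta_{s-1}\sqrt{|\alpha|}$. ∎

For the lower bounds we use very large singular values to control what a node discards. In the next two lemmas, limits refer to a parameter $t\to\infty$.

**Lemma 3.10.** Let $\Lambda=\Lambda(t)$ have rank $k$, with $\sigma_k(\Lambda)\to\infty$. Suppose that the projections onto its column and row spaces converge to $P_0$ and $Q_0$. If $Y=\Lambda+S+o(1)$ with $S$ fixed, then
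$$
Y-T_kY\to(I-P_0)S(I-Q_0),
$$
and the column projection of $T_kY$ converges to $P_0$. Moreover, $\operatorname{modes}(Y,\varepsilon)=k$ for each fixed $\varepsilon>\|S\|$ and large $t$.

*Proof.* The last claim holds because $\sigma_k(Y)\to\infty$ and $\operatorname{tail}_k(Y)\le\|S\|+o(1)$.

Let $P'$ and $Q'$ project onto the orthogonal complements of the column and row spaces of $T_kY$. Then $P'\Lambda$ and $\Lambda Q'$ are bounded, while the pseudoinverse $\Lambda^+$ tends to zero. Thus $P'\Lambda\Lambda^+\to0$, and comparing ranks gives $P'\to I-P_0$. Likewise $Q'\to I-Q_0$. Finally,
$$
Y-T_kY=P'YQ'=(P'\Lambda)\Lambda^+(\Lambda Q')+P'SQ'+o(1),
$$
and the first term on the right tends to zero. ∎

**The tile.** Let $k$ be the last level of stage $u$, let $\kappa\ge0$, and let $p$ be a positive integer. We index rows and columns by $p$ *padding* indices, $L$ *core* indices, and *pivots* $(j,\pm)$ for $0\le j\le k$. Let $g_j^\pm$ be the coordinate vectors of the pivots, and let $e$ be a coordinate vector of the core.

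We choose unit vectors $x_j,y_j$ supported on the core. In a vertical stage, take $x_j=e$, and take the $y_j$ orthonormal with $\sum\delta_jy_j$, summed over that stage, a positive multiple of $e$. In a horizontal stage, exchange the roles of $x_j$ and $y_j$. Then
$$
\sum_{j=1}^k\delta_jx_jy_j^T=\Delta_u\,ee^T.\tag{2}
$$
With $\delta_0:=\kappa$ and $x_0=y_0:=e$, define
$$
A:=\sum_{j=0}^k\sum_{\pm}\pm\Bigl(t\,g_j^\pm y_j^T+tp\delta_j\,x_j(g_j^\pm)^T-t^2g_j^\pm(g_j^\pm)^T\Bigr),
\qquad A^\pm:=A\mp\kappa p\,ee^T .
$$

**The chain.** Fix a sign, and use only the pivots of that sign. We define nested blocks $\alpha_1\subset\dots\subset\alpha_k$ of $A^\pm$. The block $\alpha_j$ contains the rows and columns of the padding, the core and the pivots $0,\dots,j$. For each later level $i$ of the same stage, it also contains the row of pivot $i$ if the stage is vertical, and its column if the stage is horizontal.

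The node $\alpha_1$ is a leaf. For $j>1$, one child of $\alpha_j$ is $\alpha_{j-1}$. If $j$ is the first level of its stage, the remaining entries are separate leaves. Otherwise they form one column or one row, which is a leaf. This tree conforms. Each additional leaf is zero or has rank one and norm tending to infinity, so it is passed on exactly for large $t$.

**Lemma 3.11.** For the data $M=A^\pm$ we have $M_{\alpha_k}-X_{\alpha_k}\to\pm p\Delta_u\,ee^T$. The column projection of $X_{\alpha_k}$ converges to a projection that annihilates $e$.

*Proof.* For each pivot,
$$
t\,gy^T+tp\delta\,xg^T-t^2gg^T=-(tg-p\delta x)(tg-y)^T+p\delta\,xy^T .
$$
The last term for pivot $0$ cancels the perturbation in $A^\pm$. Therefore
$$
M_{\alpha_j}=\Lambda_j\pm p\sum_{i=1}^j\delta_ix_iy_i^T,
$$
where $\Lambda_j$ is the sum of the following rank-one terms:

- $\mp(tg_i-p\delta_ix_i)(tg_i-y_i)^T$ for $0\le i\le j$;
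- for the later levels $i$ of the same stage, $\pm tg_iy_i^T$ if it is vertical and $\pm tp\delta_ix_ig_i^T$ if it is horizontal.

The norms of these terms tend to infinity. Their normalized left factors converge to an orthonormal family orthogonal to $x_j$. Their normalized right factors converge to an orthonormal family orthogonal to $y_j$.

Suppose inductively that the error at $\alpha_{j-1}$ tends to $\pm p\sum_{1\le i<j}\delta_ix_iy_i^T$. Then
$$
Y_{\alpha_j}=\Lambda_j\pm p\delta_jx_jy_j^T+o(1),
$$
and this also holds for $j=1$. The tolerance $\delta_j\sqrt{|\alpha_j|}$ exceeds $p\delta_j$. Lemma 3.10 gives $X_{\alpha_j}=\Lambda_j+o(1)$, which completes the induction.

Now use (2). At $j=k$ there are no later levels in the stage, so the limiting column space is spanned by pivot vectors. ∎

*Proof of the lower bound in Theorem 3.4.* Take $k=L$ and $\kappa=0$, and let $\alpha_L$ be the whole matrix. Lemma 3.11 gives
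$$
\|M-PM\|=\|(I-P)(M-X)\|\to p\Delta_K,\qquad \sqrt{|M|}=p+2L+1 .
$$
Choose $p$ large, and then $t$. ∎

*Proof of Theorem 3.5(b).* After transposition, stage $s$ is vertical. Use the tile with $u=s-1$. If $s=1$, put $k=0$ and omit the chains.

The matrix $A$ has $m:=L+2(k+1)\le3L$ columns outside the padding. Append $m$ rows that contain $tI_m$ in these columns, and call the result $A$ again. With a $\pm1$ Hadamard matrix $H$ of order $h$, set
$$
M:=J_h\otimes A-\kappa p\,H\otimes ee^T .
$$
The first term has rank $m$ and the second has norm $\kappa ph\le\kappa\sqrt{|M|}$. Hence $\overline{\operatorname{modes}}(M,\kappa)\le m$.

In tile $(a,b)$ we use the chain of sign $H_{ab}$. All entries outside the chains become separate leaves. The upper part of the tree depends on $\ell$.

- If $\ell=k+1$, the root joins all these pieces.
- If $\ell>k+1$, each of the $h$ block columns is joined by a node on level $k+1$. Nodes with a single child pass it up to the root, which is vertically sliced.

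For $s=1$, the nodes on level $k+1$ are simply leaves.

The input of a block column has only $m$ nonzero columns and contains $tI_m$. Its nonzero singular values are therefore at least $t$, and nothing is discarded from it for large $t$. By Lemma 3.11, the input of the root is
$$
Y=J_h\otimes A-p(\kappa+\Delta_{s-1})\,H\otimes ee^T+o(1).
$$
All singular values of $H$ equal $\sqrt h$, so for $h>n+m$
$$
\operatorname{tail}_n(Y)\ge p(\kappa+\Delta_{s-1})\sqrt{h(h-n-m)}-o(1).
$$
The tolerance at the root is at most $\delta_\ell h(p+2m)$. Choose $p$ with $\delta_\ell(p+2m)<p(\kappa+\Delta_{s-1})$, then $h$ large, and then $t$ large. Now $\operatorname{tail}_n(Y)$ exceeds the tolerance, so $\operatorname{rank}X>n$. ∎

*Proof of Theorem 3.6.* By Theorems 3.4 and 3.5, statement (i) holds for given tolerances exactly when $\Delta_K\le\varepsilon^*$ and $\delta_\ell\ge\kappa+\Delta_{s-1}$ throughout each stage $s$. The latter condition implies
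$$
\kappa+\Delta_s\ge\bigl(1+\sqrt{L_s}\bigr)(\kappa+\Delta_{s-1}),
$$
with equality for the stated choice. Multiplying over $s$ proves the claim. ∎

#### Prescribed ranks

Write $\theta:=N/r$.

**Lemma 3.12.** Let $\operatorname{rank}Z\le N$, and let $X$ be obtained from $Y$ by one hard truncation or soft thresholding step. Then $\|X-Z\|\le\lambda\|Y-Z\|$, where
$$
\lambda_{\rm hard}=1+\sqrt\theta,\qquad \lambda_{\rm soft}=\Bigl(\frac{r+1}{r+1-N}\Bigr)^{1/2}.
$$

*Proof.* Put $D=Y-X$ and $W=Z-X$, so that $\|Y-Z\|^2=\|D\|^2-2\langle D,W\rangle+\|W\|^2$.

For hard truncation let
$$
d^2:=\sum_{i=r+1}^{r+N}\sigma_i(Y)^2\le\theta\sum_{i=N+1}^{r+N}\sigma_i(Y)^2\le\theta\|Y-Z\|^2 .
$$
Let $P',Q'$ project onto the complements of the column and row spaces of $X$. Then $P'WQ'=P'ZQ'$ has rank at most $N$, and hence $\langle D,W\rangle=\langle D,P'WQ'\rangle\le d\|W\|$. Since $\|D\|\ge d$, we obtain $\|Y-Z\|\ge\|W\|-d$, which gives the claim.

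For soft thresholding let $\tau=\sigma_{r+1}(Y)$. Then $\|D\|_{\rm op}\le\tau$, $\|D\|^2\ge(r+1)\tau^2$ and $\langle D,X\rangle=\tau\sum_i\sigma_i(X)$. By Mirsky's theorem,
$$
\langle D,W\rangle\le\tau\sum_{i\le N}\bigl(\sigma_i(Z)-\sigma_i(X)\bigr)\le\tau\sqrt N\,\|W\|.
$$
Minimizing over $\tau$ yields $\|Y-Z\|^2\ge(1-\frac N{r+1})\|W\|^2$. ∎

*Proof of the upper bounds in Theorems 3.8 and 3.9.* Let $Z=T_NM$. Every block $Z_\alpha$ has rank at most $N$, and squared errors add when blocks are assembled. Induction over the levels gives $\|X-Z\|\le\lambda^L\|M-Z\|$. The triangle inequality finishes the proof. ∎

**Remark 3.13.** For vertical slicing, hard truncation satisfies $\|M-X\|^2\le(1+L\theta)\operatorname{tail}_N(M)^2$. Indeed, let $\Pi$ project onto the first $N$ POD modes of $M$, and let $D_\alpha=Y_\alpha-X_\alpha$. Telescoping gives $\sum_\alpha\|(I-\Pi)D_\alpha\|^2\le\operatorname{tail}_N(M)^2$. As for $d$ above,
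$$
\|\Pi D_\alpha\|^2\le\theta\|(I-\Pi)Y_\alpha\|^2\le\theta\|(I-\Pi)M_\alpha\|^2 .
$$
Now sum over each level and use (1).

Both lower bounds produce a matrix $Z$ of rank $N$ that is close to $M$ but satisfies $X\perp\!\!\!\perp Z$. Then $PZ=0$, and so
$$
\|M-PM\|\ge\|Z\|-\|M-Z\|\ge\Bigl(\frac{\|Z\|}{\|M-Z\|}-1\Bigr)\operatorname{tail}_N(M),\tag{3}
$$
where the second inequality applies whenever $\|Z\|\ge\|M-Z\|$.

*Proof of the lower bound in Theorem 3.8.* Let $q=\lceil r/N\rceil+1$, $E=I_q-J_q/q$ and $\eta>0$. Starting from $Z_0=I_N$ and $M_0=0$, define
$$
Z_{\ell+1}=[\,J_q\otimes Z_\ell,\ 0\,],\qquad
M_{\ell+1}=[\,I_q\otimes Z_\ell+(J_q-I_q)\otimes M_\ell,\ \ \eta E\otimes Z_\ell\,].
$$
The matrix $M_1$ is a leaf. For $\ell\ge1$, the root for $M_{\ell+1}$ has the $q(q-1)$ copies of $M_\ell$ as subtrees. The other blocks are multiples of $Z_\ell$ and are leaves, which are passed on exactly. The matrix $Z_\ell$ has $N$ nonzero singular values, all equal to $q^\ell$.

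Assume that the output of each copy of $M_\ell$ is $\perp\!\!\!\perp Z_\ell$. The input of the root is then
$$
q^{-1}Z_{\ell+1}+[E,\eta E]\otimes Z_\ell+R,
$$
where $R$ collects these outputs, and $R=0$ for $\ell=0$. The three terms are pairwise $\perp\!\!\!\perp$.

The first term has singular values $q^\ell$. The second has $(q-1)N\ge r$ singular values $q^\ell\sqrt{1+\eta^2}$, which are strictly larger. The leading $r$ singular vectors on either side are therefore orthogonal to those of $Z_{\ell+1}$. Whatever weights are used, the output is $\perp\!\!\!\perp Z_{\ell+1}$.

Finally,
$$
\frac{\|M_{\ell+1}-Z_{\ell+1}\|^2}{\|Z_{\ell+1}\|^2}
=\Bigl(1-\frac1q\Bigr)\frac{\|M_\ell-Z_\ell\|^2}{\|Z_\ell\|^2}+\frac{\eta^2(q-1)}{q^2}.
$$
Apply (3) at $\ell=L$ and let $\eta\to0$. ∎

This construction creates all $r$ blocking modes anew on each level, which forces $q\approx r/N$. Hard truncation lets blocking modes survive over many levels, so that $q\approx\sqrt{r/N}$ will suffice. New blocking modes must then be stronger than the component along $Z$ by a fixed factor. We arrange this with a zero-one matrix whose truncation has negative mean. Here $\operatorname{mean}(A)$ is the average of the entries of $A$.

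**Lemma 3.14.** There are constants $C\ge100$ and $f_0>0$ with the following property. For each $f\in(0,f_0]$ there is a zero-one matrix $G$, of some order $n$, such that the numbers $\gamma_i:=\sigma_i(G)/n$ satisfy
$$
100f\le\gamma_2\le\gamma_1\le Cf,\qquad \gamma_3\le0.9f,
$$
and
$$
\operatorname{mean}(G)\le f,\qquad -f\le\operatorname{mean}(T_2G)\le-f/10 .
$$

*Proof.* Consider
$$
\Gamma_0=\begin{pmatrix}0&a&0\\a&0&a\\0&a&1\end{pmatrix},\qquad v=\tfrac1{\sqrt2}(1,0,-1)^T .
$$
As $a\to\infty$, Lemma 3.10 gives $\sigma_2(\Gamma_0)\to\infty$ and $\Gamma_0-T_2\Gamma_0\to\frac12vv^T$. In particular $(T_2\Gamma_0)_{11}\to-\frac14$. Fix $a$ with $\sigma_2(\Gamma_0)>100$, $\sigma_3(\Gamma_0)<0.9$ and $(T_2\Gamma_0)_{11}\in(-1,-0.1)$. Put $C=\sigma_1(\Gamma_0)+1$.

Next fix positive rationals $w_1,w_2,w_3$ with sum 1, such that $z=(\sqrt{w_i})_i$ is close enough to $(1,0,0)^T$ to give
$$
z^T\Gamma_0z<1,\qquad z^T(T_2\Gamma_0)z\in(-1,-0.1).
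$$
Split $n$ indices into classes of sizes $w_in$. Let $\Gamma$ have the entry $f(\Gamma_0)_{ij}/\sqrt{w_iw_j}$ on the pair of classes $(i,j)$. These entries lie in $[0,1]$ if $f\le f_0$, for a suitable $f_0$.

The nonzero singular values of $\Gamma/n$ are those of $f\Gamma_0$. Also $\operatorname{mean}(\Gamma)=fz^T\Gamma_0z$ and $\operatorname{mean}(T_2\Gamma)=fz^T(T_2\Gamma_0)z$. Thus $\Gamma$ satisfies all the required inequalities, with margins independent of $n$.

Let $G$ have independent Bernoulli entries with expectation $\Gamma$. Expanding the trace gives
$$
\mathbb E\|G-\Gamma\|_{\rm op}^4\le\mathbb E\operatorname{tr}\bigl[((G-\Gamma)(G-\Gamma)^T)^2\bigr]=O(n^3).
$$
So some realizations satisfy $\|G-\Gamma\|_{\rm op}=o(n)$. The gap $\sigma_2(\Gamma)-\sigma_3(\Gamma)$ has order $n$, and Wedin's theorem gives $\|T_2G-T_2\Gamma\|_{\rm op}=o(n)$. Since $|\operatorname{mean}(A)|\le\|A\|_{\rm op}/n$, the inequalities pass to $G$ for large $n$. ∎

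Now set
$$
q=\lceil20/\sqrt\theta\rceil,\qquad f=1/q,\qquad b=(q-1)N .
$$
Then $\sqrt\theta/21\le f\le\sqrt\theta/20$ and $3fr/b<0.01$. Fix an absolute constant $\theta_0\le\frac14$ such that $\theta\le\theta_0$ implies $f\le f_0$ and $C(C+1)f\le0.9$.

We call a pair $(M,Z)$ with a block tree *admissible* if the following conditions hold for hard truncation.

1. $Z$ has exactly $N$ nonzero singular values, all equal to 1, and $0<\|M-Z\|^2\le2N$.
2. All truncations are unique, and $X\perp\!\!\!\perp Z$.
3. $(C+1)f>\sigma_1(X)>\dots>\sigma_r(X)$, and $\sigma_i(X)\ge f\bigl(1-3f(i-1)/b\bigr)$ for $i\le r$.

Condition 3 implies $\sigma_r(X)\ge0.99f$.

**Lemma 3.15.** Let $\theta\le\theta_0$. From an admissible pair one can construct another whose tree has two more levels and whose value of $\|M-Z\|^2$ is multiplied by at most $\exp(-f)$.

*Proof.* **First level.** Take $G$ from Lemma 3.14, and put $B=J_n-G$ and $\beta_i=\sigma_i(B)/n$. Then $1-f\le\beta_1\le1$ and $\beta_2\le\gamma_1$. Define
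$$
M'=n^{-1}(G\otimes Z+B\otimes M).
$$
The copies of $Z$ are leaves, and the copies of $M$ carry the given tree. The input of the new root is $n^{-1}(G\otimes Z+B\otimes X)$. Its singular values are the $\gamma_i$, each $N$ times, and the products $\beta_j\sigma_i(X)$.

Truncation never increases the norm, so $\|X\|\le\|M\|\le(1+\sqrt2)\sqrt N$. As $r-2N\ge r/2$, it follows that $\sigma_{r-2N}(X)\le(1+\sqrt2)\sqrt{2\theta}<100f$. Consequently
$$
\gamma_2>\beta_1\sigma_{r-2N}(X)>\beta_1\sigma_{r-2N+1}(X)>0.9f\ge\max\{\gamma_3,\beta_2\sigma_1(X)\}.
$$
The truncation is thus unique and equals
$$
n^{-1}\bigl(T_2G\otimes Z+T_1B\otimes X^-\bigr),\qquad X^-:=T_{r-2N}X .
$$
Let $\nu:=-\operatorname{mean}(T_2G)\in[f/10,f]$. The leading singular vectors $\varphi,\psi$ of $B$ can be taken nonnegative, and then $n\beta_1=\varphi^TB\psi\le(\mathbf1^T\varphi)(\mathbf1^T\psi)$. Hence
$$
\operatorname{mean}(T_1B)\ge\beta_1^2\ge(1-f)^2.\tag{4}
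$$

**Second level.** For a matrix $A$ of order $n$, let $\widehat A$ be the $n\times n$ array of blocks whose block $(i,j)$ is $(A_{x+j,\,y+i})_{x,y}$, with indices modulo $n$. Each row and each column of $\widehat A$ contains every entry of $A$ once. So all row and column sums of $\widehat A/n^2$ equal $\operatorname{mean}(A)$. Also $\|\widehat A\|_{\rm op}\le n\|A\|_{\rm op}$. Define
$$
M''=\frac f{n^2}\Bigl(I_q\otimes J_{n^2}\otimes Z+(J_q-I_q)\otimes(\widehat G\otimes Z+\widehat B\otimes M)\Bigr),
\qquad Z''=\frac f{n^2}J_{qn^2}\otimes Z .
$$
The nonzero singular values of $Z''$ equal 1. Since $\widehat G+\widehat B=J$,
$$
\|M''-Z''\|^2=(1-f)\operatorname{mean}(B)\,\|M-Z\|^2\le(1-f)\|M-Z\|^2 .\tag{5}
$$
The $q$ diagonal blocks have rank $N$ and are leaves. The rest of $M''$ consists of scaled copies of $M'$ with permuted rows and columns, which become subtrees. The input of the root is $Y=F\otimes Z+F'\otimes X^-$, where
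$$
F=\frac f{n^2}\Bigl(I_q\otimes J_{n^2}+(J_q-I_q)\otimes\widehat{T_2G}\Bigr),\qquad
F'=\frac f{n^2}(J_q-I_q)\otimes\widehat{T_1B}.
$$

The following vectors are eigenvectors of both the stated matrix and its transpose, and therefore give singular pairs.

| Matrix | Vector | Eigenvalue |
|---|---|---|
| $F$ | $\mathbf1$ | $\mu:=f-(1-f)\nu\in[0,\,0.91f]$ |
| $F$ | $y\otimes\mathbf1$ with $y\in\mathbb R^q$, $y\perp\mathbf1$ | $f(1+\nu)\ge f$ |
| $F'$ | $\mathbf1$ | $(1-f)\operatorname{mean}(T_1B)\ge1-3f$, by (4) |

Thus $Y=\mu Z''+R$ with $R\perp\!\!\!\perp Z''$. The singular values of $R$ include $b$ values that are at least $f$. They also include $r-2N$ further values that are at least $(1-3f)\sigma_j(X)$, for $j=1,\dots,r-2N$.

Hence $\sigma_i(R)\ge f$ for $i\le b$. Since $b\ge2N$, we obtain for $i=b+j\le r$
$$
\sigma_i(R)\ge(1-3f)\,f\Bigl(1-\frac{3f(j-1)}b\Bigr)\ge f\Bigl(1-\frac{3f(i-1)}b\Bigr).
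$$
In particular $\sigma_r(R)\ge0.99f>\mu$. Moreover $\sigma_1(R)<(C+1)f$, because $\|F\|_{\rm op}\le f+(1-f)\gamma_1$ and $\|F'\|_{\rm op}\le1$.

**Removing ties.** Let $\varphi_1,\dots,\varphi_r$ be leading left singular vectors of $R$, and choose small numbers $\eta_1>\dots>\eta_r>0$. Append $\Phi=[\eta_1\varphi_1,\dots,\eta_r\varphi_r]$ to $M''$ as one more leaf below the root. Append $r$ zero columns to $Z''$.

The leading singular values of $[Y,\Phi]$ are $(\sigma_i(R)^2+\eta_i^2)^{1/2}$. They decrease strictly and exceed all remaining ones. The truncation is therefore unique and equals $[T_rR,\Phi]$, which is $\perp\!\!\!\perp[Z'',0]$.

For small $\eta_i$, condition 3 holds. By (5) and $1-f<\exp(-f)$, so does the claimed reduction of $\|M-Z\|^2$. ∎

*Proof of the lower bound in Theorem 3.9.* Let $\theta\le\theta_0$. Take $Z=\operatorname{diag}(I_N,0)$ and the single leaf $M=\operatorname{diag}(0,\Sigma)$, where $\Sigma$ is diagonal with $r$ distinct entries in $[f,1.1f]$. This pair is admissible.

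Apply Lemma 3.15 a total of $k=\lfloor(L-1)/2\rfloor$ times. Then $\|Z\|^2=N$ and $\|M-Z\|^2\le2N\exp(-fk)$. By (3),
$$
\mathcal Q\ge\frac{\exp(fk/2)}{\sqrt2}-1\ge\frac12\exp\bigl(L\sqrt\theta/84\bigr)-1 .
$$
For $\theta>\theta_0$, Theorem 3.8 gives
$$
\mathcal Q+1\ge(1+\theta/2)^{L/2}\ge\exp(L\theta/6)\ge\exp\bigl(L\sqrt{\theta_0\theta}/6\bigr).
$$
So $c=\min\{1/84,\sqrt{\theta_0}/6\}$ works in both cases. ∎

## 4 Examples

The trees used above are unbalanced and contain nodes that are split in both directions at once. The next two examples show that exponential losses also occur without these features.

### 4.1 A Balanced Quadtree

Take $r=N=1$, hard truncation, and the standard quadtree on a matrix of order $n=2^{L-1}\ge2$. *Arbitrarily close to $J_n-I_n$ there is a matrix for which all truncations are unique and the computed mode is orthogonal to $\mathbf 1$.*

For $n=2$, take $\begin{pmatrix}-\eta&1\\1&-\eta\end{pmatrix}$ with small $\eta>0$. Suppose now that $M$ has order $n$ and output $X=\sigma xy^T$, where $\sigma>0$ and the unit vectors $x,y$ are orthogonal to $u=\mathbf1/\sqrt n$. Put
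$$
A=n(u+\eta x)(u-\eta y)^T,\qquad M^+=\begin{pmatrix}M&A\\A&M\end{pmatrix}.
$$
The matrix $A$ tends to $J_n$ as $\eta\to0$, and its subtrees reproduce it exactly. The input of the root is
$$
\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes(X+A)+\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(X-A).
$$
In the bases $(u,x)$ and $(u,y)$, both $X+A$ and $X-A$ have determinant of modulus $n\sigma$. On the other hand,
$$
\|X-A\|^2-\|X+A\|^2=4n\sigma\eta^2>0 .
$$
So the largest singular value of the input is simple and belongs to the second summand. Its singular vectors are orthogonal to $\mathbf 1$, which completes the induction.

The matrix $J_n-I_n$ has the dominant singular value $n-1$, with mode $\mathbf1/\sqrt n$, and all its other singular values equal 1. In the limit,
$$
\frac{\|M-PM\|^2}{\operatorname{tail}_1(M)^2}=n-\frac1{n-1}.
$$
Thus the base $(1+\sqrt5)/2$ in Hackbusch's estimate cannot be replaced by any number below $\sqrt2$, even on quadtrees.

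### 4.2 Alternating Directions

Suppose that inner nodes on even levels are horizontally sliced and those on odd levels vertically sliced. This is the alternation used in [10]. In the tile of Section 3.5, keep only pivot $0$ and the odd pivots $j\le k$, with $k$ odd, and take $x_j=y_j=e$.

Starting from the leaf with pivots $0$ and $1$, add the row of pivot $j$ on level $j-1$ and its column on level $j$. By Lemma 3.10, level $j-1$ discards $o(1)$ and level $j$ discards $\pm p\delta_jee^T+o(1)$.

On levels $k+1$ and $k+2$, complete the tile by adding first the missing rows, including those of $tI_m$, and then the missing columns. Each added row or column is a leaf. Join the block columns on level $k+3$ and the whole matrix on level $k+4$. On levels $k+1$ to $k+3$ the rows of $tI_m$ prevent any truncation.

The proof of Theorem 3.5(b) now shows that a mode bound requires
$$
\delta_{k+4}\ge\kappa+\delta_1+\delta_3+\dots+\delta_k\qquad\text{for all odd }k\le L-4 .
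$$
These partial sums grow at least like the Fibonacci numbers. So the tolerances must grow exponentially even when each merge has only one direction.

## 5 Conclusion

The guarantees of the HAPOD extend to merges along rows and columns at a cost that we have determined exactly for level-wise tolerances. The cost is polynomial in the depth for a bounded number of stages and exponential for arbitrary block trees. With prescribed ranks, hard truncation needs an oversampling factor of order $L^2$, while soft thresholding needs order $L$ and is optimal in this sense among spectral rules.

The exact growth rate of hard truncation for $r=N$ remains open. It lies between $\sqrt2$ and the golden ratio per level. Our lower bounds are worst-case statements, and they do not apply to methods that communicate other information, such as random linear sketches [2].
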